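\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[top=2cm,bottom=2cm,right=2cm,left=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hs}{\mathbf{H}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Vn}{\mathbf{V}_n}
\newcommand{\Bn}{\mathbf{B}_n}
\newcommand{\Mod}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cut}{cut}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{Sharp moment conditions for minimax prediction\\ in the Functional Autoregressive Model}
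\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies prediction in the Functional Autoregressive Model (FAR) when the standardized principal component scores have bounded moments of order $2s$. Mas and Roche obtained the minimax rate under the condition $2s\geq 4+6/\eta$, for covariance eigenvalues decaying at least like $k^{-1-\eta}$. Here the minimax rate is determined, up to constants, for every real $s>1$ and all regularly or rapidly varying spectra. It undergoes a phase transition. If the eigenvalues decay polynomially and the squared bias in dimension $m$ is $m^{-\nu}$, the Gaussian rate $n^{-\nu/(\nu+1)}$ is attainable if and only if $s\geq 1+1/\nu$. Below this threshold the rate is $n^{-\nu(1-1/s)}$. The usual ridge estimator is shown to be optimal as soon as four moments are available, and the leading terms of its risk are identified. With fewer moments its risk can be infinite, but a slight modification remains optimal. Finally, a data-driven procedure attains the minimax rate, for polynomial and exponential spectra, without knowledge of the eigenvalues or of the regularity of the correlation operator. The upper bounds require no left-regularity of this operator and extend to FAR($p$) processes.
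\end{abstract}

\section{Introduction}

Forecasting a curve from the curves that preceded it is a basic task of functional time series analysis. Its reference model is the functional autoregressive process
\[
X_t=\rho(X_{t-1})+\eps_t,\qquad t\in\mathbb Z,
\]
where the $X_t$ belong to a Hilbert space, $\rho$ is an unknown linear operator and $(\eps_t)$ is a white noise. The general theory is set out in \cite{Bosq}. Predictors based on dimension reduction are analysed in \cite{Mas07,KO,ANH}. For the related regression model with independent data, minimax prediction rates are given in \cite{CM}.

The starting point of this work is the minimax analysis of the FAR model by Mas and Roche \cite{MR}. They describe the regularity of $\rho$ by a function $\tau$. With $\lambda_k$ the eigenvalues of the covariance operator, they obtain the rate $m^*/n$, where $m^*$ is the largest $m$ such that $m/n\leq\lambda_m^2\tau(m)$. This rate is reached by a ridge estimator tuned with the help of $(\lambda_k)$ and $\tau$. Their theorem ties the tails of the data to their smoothness: if $k^{1+\eta}\lambda_k$ decreases, the scores must have at least $4+6/\eta$ moments. A Brownian-type spectrum thus calls for ten moments, and the requirement diverges as $\eta\to0$.

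Other recent papers deal with ridge methods for dependent data. Zhao \cite{Zhao} proves rates in probability for the Hilbert--Schmidt error in the FAR model, under fourth moments, and examines hold-out tuning numerically. Durastanti and Vidotto \cite{DV} obtain minimax rates for isotropic Gaussian autoregressions on the sphere. Uniformly ergodic Markov chains are treated in \cite{KVR}. For independent data, kernel ridge regression with a bounded kernel keeps its optimal rate under heavy-tailed noise \cite{MMMG}. Heavy-tailed designs are also harmless when \emph{all} their one-dimensional marginals satisfy a moment or small-ball condition \cite{SV,KM,Oliveira,Mourtada}. These results do not settle the present question. In an autoregression the noise is also the design, and the assumption of \cite{MR} controls only the marginals along the eigenvectors.

This paper shows that, with $2s$ moments and $1<s\leq2$, the minimax prediction risk is of order
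\begin{equation}\label{rate}
r_n=\frac{m^*}{n}+\lambda_{\overline m}^2\,\tau(\overline m),\qquad \overline m=\lceil n^{1-1/s}\rceil .
\end{equation}
There is no logarithmic gap between the lower and the upper bound, even at the transition between the two terms. At $s=2$ the first term always dominates, so the conclusion of \cite{MR} holds with four moments, whatever $\eta>0$. In that case the multiplicative constants in their bias--variance bound are brought down to $1+o(1)$. Their left-regularity assumption is removed. Two questions raised in their conclusion are also addressed: the data-driven choice of the ridge parameter, and risk bounds for FAR($p$) models of fixed order.

Section 2 fixes the notation. Section 3 presents the estimators and the assumptions. Section 4 states the lower bound, then the upper bounds and the adaptive result. Section 5 lists some open questions. The proofs occupy Section 6 and rely on concentration and series estimates proved in the Appendix.

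\section{Functional framework}

\subsection{Hilbert spaces and operators}

Throughout, $\Hs$ is an infinite-dimensional real separable Hilbert space and $\Id$ is its identity operator. The operator norm is $\|\cdot\|_\infty$. The space of Hilbert--Schmidt operators is $\mathcal S_2$, with norm $\|\cdot\|_2$. The rank-one operator $x\otimes y$ maps $h$ to $\langle y,h\rangle x$. For self-adjoint operators, $A\preceq B$ means that $B-A$ is non-negative. If $0\preceq A\preceq B$, then $\|SA^{1/2}\|_2\leq\|SB^{1/2}\|_2$ for every bounded $S$, and $B^{-1}\preceq A^{-1}$ when $A$ is invertible.

\subsection{Functional data}

For a random element $Z$ of $\mathbb R$, $\Hs$ or $\mathcal S_2$, set $|Z|_p=(\E\|Z\|^p)^{1/p}$. Burkholder's inequality \cite{Burk} states that, for $1<p<\infty$, martingale differences $\Delta_t$ with values in a Hilbert space satisfy
\begin{equation}\label{burk}
\E\Big\|\sum_{t=1}^{\ell}\Delta_t\Big\|^p\leq c_p^p\,\E\Big(\sum_{t=1}^{\ell}\|\Delta_t\|^2\Big)^{p/2},
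\quad\text{hence}\quad
\Big|\sum_{t=1}^{\ell}\Delta_t\Big|_p\leq c_p\,\ell^{1/\min(p,2)}\max_t|\Delta_t|_p .
\end{equation}

Let $X$ be centered and square integrable, with covariance operator $C=\E(X\otimes X)$. The eigenvalues of $C$ are $\lambda_1\geq\lambda_2\geq\dots>0$, and $(e_k)$ is an associated orthonormal basis. For $x>0$ put
\[
C_x=C+x\Id,\qquad N(x)=\sum_{k\geq1}\frac{\lambda_k}{\lambda_k+x}.
\]
The function $N$ is the effective dimension of \cite{CDV}. It is decreasing, $N(x)\leq \tr C/x$, and $N(x/u)\leq uN(x)$ for $u\geq1$.

\section{Model}

\subsection{Estimation procedure}

The innovations $\eps_t$ are i.i.d.\ and centered, with covariance operator $C_\eps$ and $\sigma_\eps^2=\tr C_\eps<\infty$. The sample $X_1,\dots,X_n$ comes from the stationary process $X_t=\sum_{j\geq0}\rho^j\eps_{t-j}$, whose covariance operator satisfies $C=\rho C\rho^*+C_\eps$. Write $\F_t=\sigma(\eps_i,\ i\leq t)$. An estimator $S$ is a bounded operator depending measurably on the sample. As in \cite{MR}, its risk is
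\[
\Risk(S)=\E\|(S-\rho)X_{n+1}\|^2 .
\]
The curve $X_{n+1}$ continues the observed trajectory, so it is not independent of $S$. In scalar time series this is called same-realization prediction \cite{IW}.

For an interval of integers $I\subset\{1,\dots,n-1\}$ and $\alpha>0$, define
\[
C_I=\frac1n\sum_{t\in I}X_t\otimes X_t,\qquad D_I=\frac1n\sum_{t\in I}X_{t+1}\otimes X_t,\qquad
\widehat\rho_I(\alpha)=D_I(C_I+\alpha\Id)^{-1}.
\]
The operator $\widehat\rho_I(\alpha)$ minimizes $S\mapsto n^{-1}\sum_{t\in I}\|X_{t+1}-SX_t\|^2+\alpha\|S\|_2^2$. The choice $I=\{1,\dots,n-1\}$ gives the estimator of \cite{MR}, denoted $\widehat\rho_n(\alpha)$.

Heavy tails call for a small modification. Let $L=\lceil\log^2n\rceil$ and $I_0=\{1,\dots,n-L\}$. Let $\cut(S)$ equal $S$ if $\|S\|_\infty\leq n^2$, and $0$ otherwise. The modified estimator is
\[
\widetilde\rho_n(\alpha)=\cut\big(\widehat\rho_{I_0}(\alpha)\big).
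\]
It leaves out the last few curves, but it does not truncate or downweight the others.

\subsection{Assumptions}

\subsubsection{Regularity of the autocorrelation operator}

For some $M\geq1$ and $a\in(0,1)$, assume
\[
\mathbf H_1:\quad \|\rho^j\|_\infty\leq Ma^j\quad\text{for all } j\geq0 .
\]
Every operator with spectral radius less than one satisfies such a bound. In \cite{MR} it is required that $\|\rho\|_\infty<1$ and that $C_\eps^{-1/2}\rho$ be bounded. The latter condition, called left-regularity, is not imposed here. It fails, for instance, for a diagonal $\rho$ with polynomially decaying entries when the $\lambda_k$ decay exponentially.

Given a positive non-decreasing sequence $\tau$, the class $\mathbf S(\tau)$ of \cite{MR} consists of the operators such that
\begin{equation}\label{Stau}
\sum_{k\leq j}\frac{\|\rho e_k\|^2}{\lambda_k}\leq\tau(j)\quad\text{and}\quad\sum_{k>j}\|\rho e_k\|^2\leq\lambda_j\tau(j)\qquad\text{for all }j\geq1 .
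\end{equation}
The sequence $\lambda_j\tau(j)$ is taken non-increasing. This costs no generality. Indeed $\tau'(j)=\min_{i\leq j}\lambda_i\tau(i)/\lambda_j$ has both monotonicity properties, and splitting the first sum in (\ref{Stau}) at $i$ shows that $\mathbf S(\tau')\subset\mathbf S(\tau)\subset\mathbf S(2\tau')$.

\subsubsection{Moments}

Let $s\in(1,2]$ be a real number, let $q=s/(s-1)$ be its conjugate exponent, and let $\xi\geq9$. Assume
\[
\mathbf H_2(s):\quad \E|\langle X_0,e_k\rangle|^{2s}\leq(\xi\lambda_k)^s\quad\text{for all }k\geq1 .
\]
This is the moment condition of \cite{MR}, where $s$ is an integer larger than $2$. Values $s>2$ are covered by Remark \ref{rem-large}. The scores are not assumed to be independent.

\subsubsection{Smoothness of the data}

Two conditions on the eigenvalues are used, with constants $K,\eta>0$ and $d\in(0,1)$:
\begin{align*}
\mathbf H_3&:\quad \lambda_j\leq K(k/j)^{1+\eta}\lambda_k\quad\text{for all } j\geq k;\\
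\mathbf H_4&:\quad \text{either } \lambda_{2k}\geq d\lambda_k\text{ for all }k,\quad\text{or } \lambda_k\leq Kk^{-q}\text{ for all }k.
\end{align*}
Condition $\mathbf H_3$ follows from assumption $\mathbf A_3$ of \cite{MR}. Both conditions follow from their alternative assumption $\mathbf A_3'$, under which $(\lambda_k)$ is regularly varying with index less than $-1$, or rapidly varying (see \cite{BGT}). Unlike in \cite{MR}, no monotonicity or regular variation is asked of $\|\rho e_k\|$.

\section{Main results}

Fix $(\lambda_k)$, $\tau$, $M$, $a$, $\xi$ and an arbitrary $a_2>0$. Consider the two models
\begin{align*}
\Mod_s&=\{\text{FAR processes with eigenvalues }(\lambda_k)\text{ such that }\mathbf H_1,\ \mathbf H_2(s)\text{ hold and }\rho\in\mathbf S(\tau)\},\\
\Mod_s^0&=\{\text{processes of }\Mod_s\text{ such that }\|\rho\|_\infty\leq a\text{ and }\|C_\eps^{-1/2}\rho\|_\infty\leq a_2\}.
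\end{align*}
Lower bounds are proved on the smaller model $\Mod_s^0$, and upper bounds on $\Mod_s$. Set
\[
b(m)=\lambda_m^2\tau(m),\qquad m^*=\max\{m:\ m/n\leq b(m)\},\qquad \overline m=\lceil n^{1/q}\rceil .
\]
The sequence $b$ is non-increasing, and the rate (\ref{rate}) reads $r_n=m^*/n+b(\overline m)$.

All statements hold for $n\geq n_0$. The integer $n_0$ and the positive constants $c$, which may change from line to line, depend only on $s,\xi,M,a,\tr C$ and on the constants in the hypotheses of the statement. In statements about $\Mod_s$ or $\Mod_s^0$ they may also depend on $(\lambda_k)$, $\tau$ and $a_2$.

\subsection{Lower bound}

\begin{theorem}\label{th-low}
For every summable sequence $(\lambda_k)$,
\[
\inf_S\ \sup_{\Mod_s^0}\ \Risk(S)\geq c\Big(\frac{m^*}{n}+b(\overline m)\Big).
\]
The bound $c\,m^*/n$ already holds over the Gaussian processes of $\Mod^0_s$.
\end{theorem}

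\begin{remark}
The first term is that of \cite[Theorem 10]{MR}. The second has a different origin. A shock of probability $1/n$ and size $\sqrt n$ has unit variance. Once it is spread evenly over $\overline m$ standardized scores, it contributes a bounded amount to the moment of order $2s$ of each of them. Such a shock can carry all the variance of one direction and still be absent from the sample. The action of $\rho$ in that direction is then unobservable.
\end{remark}

\subsection{Upper bound}

The variance and bias terms of \cite{MR} are
\[
\Vn(\alpha)=\frac{\sigma_\eps^2}{n}N(\alpha),\qquad \Bn(\alpha)=\alpha^2\sum_k\frac{\|\rho e_k\|^2}{\lambda_k+\alpha}.
\]
The leading terms of the risk turn out to be the smaller quantities
\[
\Vn^\circ(\alpha)=\frac{\sigma_\eps^2}{n}\sum_k\frac{\lambda_k^2}{(\lambda_k+\alpha)^2},\qquad
\Bn^\circ(\alpha)=\alpha^2\sum_k\frac{\lambda_k\|\rho e_k\|^2}{(\lambda_k+\alpha)^2}.
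\]
Theorem \ref{th-low} suggests keeping the effective dimension below $n^{1/q}$.

\begin{definition}
Let $\kappa,\gamma>0$ and $0<\delta<1/q$. A number $\alpha\geq1/n$ is $(\kappa,\gamma)$-admissible if
\[
N(u\alpha)\leq\kappa\, n^{1/q}u^{-\gamma}\quad\text{for all }u\geq1 .
\]
It is $\delta$-subcritical if $N(\alpha)\leq n^{1/q-\delta}$.
\end{definition}

Admissibility is preserved when $\alpha$ or $\kappa$ increases and when $\gamma$ decreases. Subcritical values are admissible, by Lemma \ref{lem-series}. The first upper bound needs neither $\mathbf H_3$ nor $\mathbf H_4$.

\begin{theorem}\label{th-risk}
Assume $\mathbf H_1$, $\mathbf H_2(s)$, $\rho\in\mathcal S_2$ and $\alpha\leq\lambda_1$.
\begin{enumerate}
\item[(i)] If $\alpha$ is $(\kappa,\gamma)$-admissible, then $\Risk(\widetilde\rho_n(\alpha))\leq c\,(\Vn+\Bn)$.
\item[(ii)] If $\alpha$ is $\delta$-subcritical, then
\begin{equation}\label{expansion}
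\big|\Risk(\widetilde\rho_n(\alpha))-\Vn^\circ-\Bn^\circ\big|\leq c\,n^{-\delta/(8q)}(\Vn+\Bn).
\end{equation}
\item[(iii)] If $s=2$ and $\alpha$ is $\delta$-subcritical, then (\ref{expansion}) also holds for the unmodified estimator $\widehat\rho_n(\alpha)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 14 of \cite{MR} deals with $\alpha=\lambda_m$ where $m/(n\lambda_m)\leq1$. Under $\mathbf H_3$ this forces $\alpha\geq1/n$ and $N(\alpha)\leq cm\leq cn^{1/(2+\eta)}$, so (iii) applies. It yields $\Risk(\widehat\rho_n)\leq(1+o(1))(\Vn+\Bn)$. The bound of \cite{MR} has a factor at least $8$ on $\Vn$, a factor $12$ on $\Bn$, and a residual term whose control needs the additional moments.
\end{remark}

Four moments cannot be dispensed with in (iii).

\begin{proposition}\label{prop-inf}
If $s<2$, the model $\Mod_s^0$ contains a process for which $\Risk(\widehat\rho_n(\alpha))=+\infty$ for all $n\geq2$ and all $\alpha>0$.
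\end{proposition}

The next theorem is the main result. Put
\[
\overline\alpha=\max(\lambda_{\overline m},1/n),\qquad \alpha^*=\max(\lambda_{m^*+1},\overline\alpha).
\]

\begin{theorem}\label{th-minimax}
Let $1<s\leq2$. Assume $\mathbf H_3$ and, if $s<2$, assume $\mathbf H_4$. Then
\[
\inf_S\sup_{\Mod_s^0}\Risk(S)\ \asymp\ \inf_S\sup_{\Mod_s}\Risk(S)\ \asymp\ \sup_{\Mod_s}\Risk(\widetilde\rho_n(\alpha^*))\ \asymp\ \frac{m^*}{n}+b(\overline m).
\]
If $s=2$, this rate is of order $m^*/n$ and is also attained by $\widehat\rho_n(\alpha^*)$.
\end{theorem}

\begin{remark}\label{rem-large}
For $s>2$, condition $\mathbf H_2(s)$ implies $\mathbf H_2(2)$, so the upper bounds for $s=2$ apply. If $\xi$ is large enough to allow Gaussian scores, the Gaussian part of Theorem \ref{th-low} applies too. The rate is then $m^*/n$, with no relation between $s$ and $\eta$.
\end{remark}

Solving $m/n\asymp b(m)$ gives explicit rates.

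\begin{corollary}\label{cor}
The minimax risk over $\Mod_s$ has the following order.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{|c|c|c|}
\hline
\text{Eigenvalues and bias}&\text{Moments}&\text{Minimax risk}\\ \hline\hline
\lambda_k\asymp k^{-1-\eta},\quad b(m)\asymp m^{-\nu}& s\geq1+1/\nu& n^{-\nu/(\nu+1)}\\ \hline
\lambda_k\asymp k^{-1-\eta},\quad b(m)\asymp m^{-\nu}& 1<s<1+1/\nu& n^{-\nu(1-1/s)}\\ \hline
\lambda_k\asymp \exp(-\eta'k),\quad\text{any }\tau& s>1& (\log n)/n\\ \hline
\end{array}
\]
\end{corollary}

In the first two rows, $\|\rho e_k\|^2\asymp k^{-1-\beta}$ with $\beta\neq1+\eta$ corresponds to $\nu=1+\eta+\min(\beta,1+\eta)$. Take for example $\eta=\beta=1$. The rate $n^{-3/4}$, obtained in \cite{MR} with ten moments, holds if and only if $2s\geq8/3$.

\subsection{Data-driven regularization}

The value $\alpha^*$ depends on unknown quantities. Hold-out selection (see e.g.\ \cite{Wegkamp}) controls the error on the validation curves, but these may miss some directions. A second ridge step is therefore added, which shrinks the selected operator in the directions that the validation sample explores poorly.

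Let $n_1=\lceil n/3\rceil$, $I_1=\{1,\dots,n_1\}$, $I_2=\{n_1+L+1,\dots,2n_1+L\}$ and $\mathcal A=\{2^j/n:\ 0\leq j\leq\lceil\log_2n\rceil\}$. Let $\widehat\alpha$ be the smallest minimizer over $\mathcal A$ of
\[
\sum_{t\in I_2}\|X_{t+1}-\widehat\rho_{I_1}(\alpha)X_t\|^2 .
\]
Let $\widehat\mu$ be the maximum of $1/n$ and the $\overline m$-th largest eigenvalue of $C_{I_2}$. Define
\[
\check\rho_n=\cut\Big(\widehat\rho_{I_1}(\widehat\alpha)\,C_{I_2}(C_{I_2}+\widehat\mu\Id)^{-1}\Big).
\]
The only input besides the data is $s$. The choice $s=2$ serves for every process with at least four moments.

\begin{theorem}\label{th-adapt}
Assume $\mathbf H_1$, $\mathbf H_2(s)$, $\mathbf H_3$, $\mathbf H_4$ and $\rho\in\mathcal S_2$. Then
\[
\Risk(\check\rho_n)\leq c\inf_{\overline\alpha\leq\alpha\leq1}\{\Vn(\alpha)+\Bn(\alpha)\}+c\,\frac{(\log n)^{1/s}}{n}.
\]
If moreover $\log(1/\lambda_k)=O(k)$, as in every row of Corollary \ref{cor}, then $\sup_{\Mod_s}\Risk(\check\rho_n)\leq c\,r_n$.
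\end{theorem}

\begin{remark}
Let $X_t=\rho_1X_{t-1}+\dots+\rho_pX_{t-p}+\eps_t$, where the $\rho_i$ are Hilbert--Schmidt and the companion operator has spectral radius less than one. The stacked process $\mathbf X_t=(X_t,\dots,X_{t-p+1})$ is a FAR process on $\Hs^p$ satisfying $\mathbf H_1$. For $p\geq2$ its operator is neither a strict contraction nor left-regular. Theorem \ref{th-risk} and the oracle inequality of Theorem \ref{th-adapt} hold for the regression of $X_{t+1}$ on $\mathbf X_t$. The assumptions then bear on $\mathbf X_t$, and $\Phi=(\rho_1,\dots,\rho_p)$ replaces $\rho$ in the risk and in the bias terms. The proofs are unchanged: the estimates on the regressors never use $\rho\in\mathcal S_2$, and the other steps use only $X_{t+1}=\Phi\mathbf X_t+\eps_{t+1}$ and $\|\Phi\|_\infty\leq M$.
\end{remark}

\section{Conclusion and Perspectives}

Moments of order $2s$ limit to $n^{1-1/s}$ the number of principal directions that can be learned uniformly, and they affect the minimax rate in no other way. The Gaussian rate survives as long as the optimal dimension $m^*$ stays below this limit.

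Several questions are left open. When $s<2$ the estimator $\check\rho_n$ uses the value of $s$, and adaptation to $s$ is not established. Without $\mathbf H_4$, the bounds above need not match for $s<2$. The constants depend on the stability parameters $M$ and $a$. Tracking this dependence would be necessary in order to let the lag order grow with $n$.

\section{Proofs}

After some preliminaries, this section treats the lower bound, the upper bounds and the adaptive estimator, in that order. The key tool for the upper bounds is Proposition \ref{prop-g} in the Appendix. It bounds all the moments of a normalized inverse of $C_I+\alpha\Id$, although $C_I$ itself has only $s$ moments.

\subsection{Technical results}

Minkowski's inequality in $L^s$ and $\mathbf H_2(s)$ give, for $x>0$,
\begin{equation}\label{mom}
|C_x^{-1/2}X_0|_{2s}^2\leq\xi N(x),\qquad |X_0|_{2s}^2\leq\xi\tr C\leq\frac{\xi M^2}{1-a^2}\,\sigma_\eps^2 .
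\end{equation}
As in \cite{HK}, the process is approximated by a finitely dependent one:
\[
Y_t=\sum_{j=0}^{L-1}\rho^j\eps_{t-j}=X_t-\rho^LX_{t-L},\qquad C^Y=\E(Y_0\otimes Y_0)=C-\rho^LC\rho^{*L},\qquad C_I^Y=\frac1n\sum_{t\in I}Y_t\otimes Y_t .
\]
Both $\eps_0$ and $Y_0$ are conditional expectations of $X_0$, so they also satisfy (\ref{mom}).

A quantity is called \emph{negligible} if it is $O(n^{-A})$ for every $A>0$, and an event is negligible if its probability is. Since $a^L$ is negligible, $C\preceq C^Y+n^{-2}\Id$. By Markov's inequality, the event $\Omega_0=\{\max_{1\leq t\leq n}\|X_t-Y_t\|\leq1/n\}$ has a negligible complement. On $\Omega_0$,
\begin{equation}\label{XY}
C_I^Y\preceq2C_I+2n^{-2}\Id,\qquad C_I\preceq2C_I^Y+2n^{-2}\Id .
\end{equation}

Comparing the penalized criterion at its minimizer and at $0$ shows that, for $\alpha\geq1/n$,
\begin{equation}\label{crude}
\|\widehat\rho_I(\alpha)\|_\infty\leq\Xi:=\Big(\sum_{t=1}^n\|X_t\|^2\Big)^{1/2},\qquad\text{and}\qquad \Pb(\Xi>n^2)\leq cn^{-3}.
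\end{equation}

\begin{lemma}\label{lem-dec}
If $S$ is $\F_{n+1-L}$-measurable and $\|S\|_\infty\leq n^2$, then $\Risk(S)-\E\|(S-\rho)C^{1/2}\|_2^2$ is negligible.
\end{lemma}

\pf{Proof} The variable $Y_{n+1}$ is centered and independent of $\F_{n+1-L}$. The difference therefore equals
\[
\E\|(S-\rho)\rho^LX_{n+1-L}\|^2-\E\|(S-\rho)\rho^LC^{1/2}\|_2^2 .
\]
Each term is at most $(n^2+M)^2M^2a^{2L}\tr C$.\eop

\subsection{Lower bound}

\pf{Proof of Theorem \ref{th-low}} The test operators have rank one, as in \cite{MR}. They are made nilpotent so that $C$ and $C_\eps$ are the same under all hypotheses. Step 2 is Assouad's method \cite{Tsy}. Step 3 uses a rare atom, a device familiar from heavy-tailed mean estimation \cite{DLLO}.

\medskip\noindent\textbf{Step 1: a family of processes.} Fix an orthonormal basis $(e_k)$ and a small constant $c_*\in(0,1]$. For $m\geq2$, $h>0$ with $h^2\leq c_*b(m)$, and $\theta=(\theta_2,\dots,\theta_m)\in\{-1,1\}^{m-1}$, set
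\[
\rho_\theta=\frac{h}{\sqrt{m-1}}\ e_1\otimes\sum_{k=2}^m\frac{\theta_k}{\sqrt{\lambda_k}}e_k,\qquad
\eps_t=\sqrt{\lambda_1-h^2}\,\zeta_{t,1}e_1+\sum_{k\geq2}\sqrt{\lambda_k}\,\zeta_{t,k}e_k .
\]
The sequences $(\zeta_{t,k})_k$ are i.i.d.\ in $t$, with centered uncorrelated entries of variance one. They are specified below. For $c_*$ small, $h^2\leq\lambda_1/2$. Since $\rho_\theta^2=0$ and $\rho_\theta C_\eps\rho_\theta^*=h^2e_1\otimes e_1$, we get $X_t=\eps_t+\rho_\theta\eps_{t-1}$ and $C=\sum_k\lambda_ke_k\otimes e_k$. Moreover
\[
\|\rho_\theta\|_2^2\leq h^2/\lambda_m\leq c_*\lambda_m\tau(m)\leq c_*\lambda_j\tau(j)\qquad(j\leq m).
\]
This gives the second inequality of (\ref{Stau}), whose left side vanishes for $j\geq m$. With $j=1$ it also gives $\|\rho_\theta\|_\infty\leq a$ and $\|C_\eps^{-1/2}\rho_\theta\|_\infty^2\leq2c_*\tau(1)\leq a_2^2$, for $c_*$ small. For the first inequality of (\ref{Stau}), put $i=\min(j,m)$. Then
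\[
\sum_{k\leq j}\frac{\|\rho_\theta e_k\|^2}{\lambda_k}\leq\frac{h^2}{\lambda_i^2}\leq\frac{b(i)}{\lambda_i^2}\leq\tau(j).
\]
Only $\mathbf H_2(s)$ remains to be checked for the process to lie in $\Mod_s^0$.

Given an estimator $S$, put $\widehat\theta_k=h^{-1}\sqrt{(m-1)\lambda_k}\,\langle Se_k,e_1\rangle$. Conditioning on $\F_n$ yields
\begin{equation}\label{reduc}
\Risk(S)\geq\E\|(S-\rho_\theta)C_\eps^{1/2}\|_2^2\geq\frac{h^2}{m-1}\sum_{k=2}^m\E(\widehat\theta_k-\theta_k)^2 .
\end{equation}
Since $(x-1)^2+(x+1)^2\geq2$, two laws $\Pb_\pm$ of the sample at total variation distance $\mathrm{TV}$ satisfy
\begin{equation}\label{twopoint}
\tfrac12\E_+(\widehat\theta_k-1)^2+\tfrac12\E_-(\widehat\theta_k+1)^2\geq1-\mathrm{TV}.
\end{equation}

\medskip\noindent\textbf{Step 2: the term $m^*/n$.} Since $m^*\to\infty$, we may take $m=m^*\geq2$ and $h^2=c_*(m-1)/n$. Let the $\zeta_{t,k}$ be independent standard Gaussian variables, so that $\mathbf H_2(s)$ holds. The sample is a function of $(\zeta_{t,k})_{0\leq t\leq n,\,k\geq2}$, whose law is free of $\theta$, and of
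\[
\langle X_t,e_1\rangle=\sqrt{c_*/n}\sum_{k=2}^m\theta_k\zeta_{t-1,k}+\sqrt{\lambda_1-h^2}\,\zeta_{t,1},\qquad1\leq t\leq n .
\]
This is a Gaussian linear regression. Changing one sign of $\theta$ produces a Kullback--Leibler divergence $2c_*/(\lambda_1-h^2)$, which is at most $1/2$ for $c_*$ small. Pinsker's inequality gives $\mathrm{TV}\leq1/2$. By (\ref{reduc}) and (\ref{twopoint}), the risk averaged over $\theta$ is at least $h^2/2\geq c_*m^*/(4n)$.

\medskip\noindent\textbf{Step 3: the term $b(\overline m)$.} Take $m=\overline m\geq2$, $h^2=c_*b(m)$ and the two hypotheses $\theta=\pm(1,\dots,1)$. Let $\mathbf u=(m-1)^{-1/2}(1,\dots,1)\in\mathbb R^{m-1}$ and
\[
(\zeta_{t,2},\dots,\zeta_{t,m})=\mathbf g_t-\langle\mathbf g_t,\mathbf u\rangle\mathbf u+\omega_t\mathbf u .
\]
Here $\mathbf g_t$ is a standard Gaussian vector. The variable $\omega_t$ takes each of the values $\pm\sqrt n$ with probability $1/(2n)$ and is $0$ otherwise. The other $\zeta_{t,k}$ are standard Gaussian, and all these ingredients are independent. The displayed vector has identity covariance, and
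\[
\langle X_t,e_1\rangle=\pm h\,\omega_{t-1}+\sqrt{\lambda_1-h^2}\,\zeta_{t,1}.
\]
We have $|\omega_t|_{2s}^2=n^{1/q}\leq m$. Hence $|\zeta_{t,k}|_{2s}\leq3^{1/4}+\sqrt2<3$ for all $k$. Since $m\lambda_m\leq\tr C$, we also have $h^2m\leq c_*\lambda_1\tau(1)\tr C\leq\lambda_1$ for $c_*$ small. Hence $|\langle X_t,e_1\rangle|_{2s}\leq3\sqrt{\lambda_1}$, and $\mathbf H_2(s)$ holds.

Build the two processes from the same innovations. Their samples coincide on $\{\omega_0=\dots=\omega_{n-1}=0\}$, so $1-\mathrm{TV}\geq(1-1/n)^n\geq1/4$. By (\ref{reduc}) and (\ref{twopoint}), one of the two risks is at least $h^2/4=c_*b(\overline m)/4$.\eop

\pf{Proof of Proposition \ref{prop-inf}} Take $\rho=r\,e_1\otimes e_1$ and
\[
\eps_t=\sqrt{(1-r^2)\lambda_1}\,\zeta_{t,1}e_1+\sum_{k\geq2}\sqrt{\lambda_k}\,\zeta_{t,k}e_k ,
\]
with independent $\zeta_{t,k}$, standard Gaussian for $k\geq2$. The law of $\zeta_{t,1}$ is a mixture of the standard Gaussian law and the standardized Student law with four degrees of freedom. The weight of the latter is positive and so small that $|\zeta_{t,1}|_{2s}\leq2$. Then $\E\zeta_{t,1}^4=\infty$, while $|\langle X_0,e_1\rangle|_{2s}\leq2\sqrt{\lambda_1}/(1-r)$. For small $r>0$ the process lies in $\Mod_s^0$.

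Let $I=\{1,\dots,n-1\}$ and condition on all the $\zeta_{t,k}$ except $\zeta_{n,1}$. The operator $C_I$ is then fixed, while $\widehat\rho_n$ and $X_{n+1}$ are affine in $z=\langle\eps_n,e_1\rangle$. Thus $(\widehat\rho_n-\rho)X_{n+1}$ is a polynomial in $z$ of degree at most two. The coefficient of $z^2$ is
\[
\frac rn\,\big\langle(C_I+\alpha\Id)^{-1}X_{n-1},e_1\big\rangle\,e_1 .
\]
By the Sherman--Morrison formula, this inner product is a positive multiple of $\langle X_{n-1},(C_{I\setminus\{n-1\}}+\alpha\Id)^{-1}e_1\rangle$. The latter has positive conditional variance given $\F_{n-2}$, because $C_\eps$ is injective. The coefficient is therefore non-zero with positive probability. On that event the conditional risk is infinite, since $\E z^4=\infty$.\eop

\subsection{General and Minimax upper bound}

Let $|I|\geq n/4$ and let $\alpha$ be admissible. Write $w^2=\Vn(\alpha)+\Bn(\alpha)$ and
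\[
U_I=\frac1n\sum_{t\in I}\eps_{t+1}\otimes X_t,\qquad T=(U_I-\alpha\rho)C_\alpha^{-1/2},\qquad
G=C_\alpha^{1/2}(C_I+\alpha\Id)^{-1}C_\alpha^{1/2}.
\]
The number $g=g_{I,\alpha}=\|G\|_\infty$ is the smallest one such that $C_\alpha\preceq g\,(C_I+\alpha\Id)$. From $D_I=\rho C_I+U_I$ follows the standard factorization, also used in \cite{MR},
\begin{equation}\label{factor}
(\widehat\rho_I(\alpha)-\rho)C_\alpha^{1/2}=TG .
\end{equation}
The terms of $U_I$ are martingale differences, and $\eps_{t+1}$ is independent of $X_t$. By (\ref{burk}) and (\ref{mom}), $|U_IC_\alpha^{-1/2}|_{2s}^2\leq c\Vn$. Also $\|\alpha\rho C_\alpha^{-1/2}\|_2^2=\Bn$. Proposition \ref{prop-g} and H\"older's inequality then give
\begin{equation}\label{Tbound}
|T|_{2s}\leq cw,\qquad \big|(\widehat\rho_I(\alpha)-\rho)C_\alpha^{1/2}\big|_{1+s}\leq cw ,
\end{equation}
because $1+s<2s$. When $\alpha\leq\lambda_1$ we have $N(\alpha)\geq1/2$, so $w^2\geq c/n$.

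\subsubsection{Main term}

\pf{Proof of Theorem \ref{th-risk} (i) and (ii)} Take $I=I_0$. The estimator $\widetilde\rho_n$ is $\F_{n+1-L}$-measurable. By Lemma \ref{lem-dec} it suffices to study $\E\|(\widetilde\rho_n-\rho)C^{1/2}\|_2^2$. By (\ref{crude}) and (\ref{Tbound}), this is at most
\[
\E\|(\widehat\rho_I-\rho)C_\alpha^{1/2}\|_2^2+\|\rho C^{1/2}\|_2^2\,\Pb(\Xi>n^2)\leq cw^2 .
\]
This proves (i).

Now let $\alpha$ be $\delta$-subcritical, and set $T_0=TC_\alpha^{-1/2}C^{1/2}$. Orthogonality of the martingale differences and $\E U_I=0$ give
\begin{equation}\label{T0}
\E\|T_0\|_2^2=(1-L/n)\Vn^\circ+\Bn^\circ\leq w^2 .
\end{equation}
By (\ref{factor}) and (\ref{crude}),
\begin{equation}\label{diff}
\|(\widetilde\rho_n-\rho)C^{1/2}-T_0\|_2\leq\|T\|_2\|G-\Id\|_\infty+\big(\|T\|_2+M\sqrt{\tr C}\big)1_{\{\Xi>n^2\}} .
\end{equation}
Let $R'=C_\alpha^{-1/2}(C-C_I)C_\alpha^{-1/2}$. Then $G-\Id=GR'$, so that $\|G-\Id\|_\infty\leq(1+g)\min(1,\|R'\|_\infty)$. Lemma \ref{lem-series} (i) and Lemma \ref{lem-cov} give $\E\|R'\|_\infty\leq cn^{-\delta/2}+L/n$. Hence $|\min(1,\|R'\|_\infty)|_{4q}\leq cn^{-\delta/(8q)}$.

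Apply H\"older's inequality with $\frac12=\frac1{2s}+\frac1{4q}+\frac1{4q}$, together with Proposition \ref{prop-g}. The $L^2$ norm of the right side of (\ref{diff}) is at most
\[
cw\,n^{-\delta/(8q)}+cw\,n^{-3/(2q)}+cn^{-3/2}\leq cw\,n^{-\delta/(8q)} .
\]
With (\ref{T0}), this proves (ii).\eop

\subsubsection{Residual term}

\pf{Proof of Theorem \ref{th-risk} (iii)} Here $s=q=2$. In view of (ii), it is enough to show that
\begin{equation}\label{goal}
|(\widehat\rho_n-\widetilde\rho_n)X_{n+1}|_2\leq cLn^{-\delta}w .
\end{equation}
Keep $I=I_0$ and write $Y=Y_{n+1}$. The event $\mathcal E=\{g\leq128,\ \|\widehat\rho_I\|_\infty\leq n^2\}$ belongs to $\F_{n+1-L}$, so it is independent of $Y$. Since $|\Xi|_4\leq c\sqrt n$, Markov's inequality and Proposition \ref{prop-g} give $\Pb(\mathcal E^c)\leq cn^{-6}$. Using $\|\widehat\rho_n-\widetilde\rho_n\|_\infty\leq2\Xi$,
\[
|(\widehat\rho_n-\widetilde\rho_n)(X_{n+1}-Y1_{\mathcal E})|_2\leq2|\Xi|_4\Big(Ma^L|X_0|_4+|Y|_4\,\Pb(\mathcal E^c)^{1/4}\Big)\leq\frac cn\leq\frac{cw}{\sqrt n}.
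\]

It remains to bound $(\widehat\rho_n-\widehat\rho_I)Y$ on $\mathcal E$. Let $J=\{n-L+1,\dots,n-1\}$ and $A=n(C_I+C_J+\alpha\Id)$. Subtracting the two normal equations gives
\[
(\widehat\rho_n-\widehat\rho_I)Y=\sum_{t\in J}\phi_t\,\big(\eps_{t+1}-(\widehat\rho_I-\rho)X_t\big),\qquad\phi_t=\langle X_t,A^{-1}Y\rangle .
\]
Put $z_t=\|C_\alpha^{-1/2}X_t\|$ and $z=\|C_\alpha^{-1/2}Y\|$. By (\ref{mom}), both have $L^4$ norm at most $\sqrt{\xi N(\alpha)}$. On $\mathcal E$ we have $A\succeq nC_\alpha/128$. Also $\|A^{-1/2}X_t\|\leq1$, because $X_t\otimes X_t\preceq A$. Therefore, on $\mathcal E$,
\[
|\phi_t|\leq cz_tz/n,\qquad|\phi_t|\leq cz/\sqrt n,\qquad\|(\widehat\rho_I-\rho)X_t\|\leq128\,\|T\|_2\,z_t .
\]
Use the first bound on $\phi_t$ for the innovation and the second for the other term. Since $\eps_{t+1}$ is independent of $z_t$, and $T$ is independent of $z$, the Cauchy--Schwarz inequality gives
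\[
|(\widehat\rho_n-\widehat\rho_I)Y1_{\mathcal E}|_2\leq c\sum_{t\in J}\Big(\frac{|\eps_0|_4|z_t|_4|z|_4}{n}+\frac{|T|_4|z|_4|z_t|_4}{\sqrt n}\Big)\leq cL\,\frac{N(\alpha)}{\sqrt n}\,w .
\]
As $N(\alpha)\leq n^{1/2-\delta}$, inequality (\ref{goal}) follows.\eop

\pf{Proof of Theorem \ref{th-minimax}} The definition of $m^*$ gives $b(m^*+1)<(m^*+1)/n\leq2m^*/n$. By Lemma \ref{lem-series} (ii) and (iv), uniformly over $\Mod_s$,
\begin{equation}\label{oracle}
\Vn(\alpha^*)+\Bn(\alpha^*)\leq c\,\frac{m^*+1}{n}+2b(m^*+1)+2b(\overline m)+\frac cn\leq c\,r_n .
\end{equation}
Note that $\alpha^*\to0$. If $s<2$, then $\alpha^*\geq\overline\alpha$ is admissible by Lemma \ref{lem-series} (iii), and Theorem \ref{th-risk} (i) applies.

If $s=2$, use $m^*/n\leq b(m^*)\leq\lambda_1\tau(1)\lambda_{m^*}\leq c(m^*)^{-1-\eta}$ to get $m^*\leq cn^{1/(2+\eta)}$. Then $\overline m>m^*$, so $r_n\leq3m^*/n$. Moreover $N(\alpha^*)\leq cm^*$, so $\alpha^*$ is $\delta$-subcritical for any fixed $\delta<\frac12-\frac1{2+\eta}$. Theorem \ref{th-risk} (ii) and (iii) apply.

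In both cases Theorem \ref{th-low} provides the matching lower bound.\eop

\subsection{Proof of Theorem \ref{th-adapt}}

Rounding $\alpha\in[\overline\alpha,1]$ up to the grid $\mathcal A$ multiplies $\Vn+\Bn$ by at most $4$. So fix $\alpha\in\mathcal A$ with $\alpha\geq\overline\alpha$. Both $\alpha$ and $\overline\alpha$ are admissible. Let $w^2=\Vn(\alpha)+\Bn(\alpha)$ and $p=(1+s)/2\in(1,s)$.

\medskip\noindent\textbf{First step: selection.} For $\alpha'\in\mathcal A$ and $t\in I_2$, the vector $f_t=(\widehat\rho_{I_1}(\alpha')-\rho)X_t$ is $\F_t$-measurable. Set
\[
Q_{\alpha'}=\sum_{t\in I_2}\|f_t\|^2,\qquad Z_{\alpha'}=\sum_{t\in I_2}\langle\eps_{t+1},f_t\rangle,\qquad
W=\max_{\alpha'\in\mathcal A}\big(2|Z_{\alpha'}|-Q_{\alpha'}/2\big)_+ .
\]
The definition of $\widehat\alpha$ gives $Q_{\widehat\alpha}-2Z_{\widehat\alpha}\leq Q_\alpha-2Z_\alpha$, hence
\begin{equation}\label{select}
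Q_{\widehat\alpha}\leq3Q_\alpha+4W .
\end{equation}
Fix $\alpha'$ and $y>0$. Let $f_t^y=f_t$ if $\sum_{i\in I_2,\,i\leq t}\|f_i\|^2\leq y$, and $f_t^y=0$ otherwise. Let $Z^y=\sum_{t\in I_2}\langle\eps_{t+1},f_t^y\rangle$. Since $\sum_t\|f_t^y\|^2\leq y$, inequality (\ref{burk}), H\"older's inequality and independence give
\[
\E|Z^y|^{2s}\leq c\,\E\Big(\sum_t\|\eps_{t+1}\|^2\|f_t^y\|^2\Big)^s\leq c\,y^{s-1}\,\E\sum_t\|\eps_{t+1}\|^{2s}\|f_t^y\|^2\leq c\,y^s .
\]
Suppose that $2|Z_{\alpha'}|-Q_{\alpha'}/2>x>0$. Let $y=2^jx$, where $j\geq0$ is the smallest integer such that $Q_{\alpha'}\leq2^jx$. Then $Z_{\alpha'}=Z^y$ and $|Z^y|>y/8$. A union bound over $j$ and $\alpha'$ gives $\Pb(W>x)\leq c\,x^{-s}\log n$. Hence $|W|_p\leq c(\log n)^{1/s}$.

\medskip\noindent\textbf{Second step: the validation error.} Let $\Gamma=2+2\|C_\alpha^{-1/2}C^Y_{I_2}C_\alpha^{-1/2}\|_\infty$. By (\ref{XY}), $C_{I_2}\preceq\Gamma C_\alpha$ on $\Omega_0$, and so
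\[
n^{-1}Q_\alpha1_{\Omega_0}\leq\Gamma\,\|(\widehat\rho_{I_1}(\alpha)-\rho)C_\alpha^{1/2}\|_2^2 .
\]
The second factor is $\F_{n_1+1}$-measurable, and $\Gamma$ is independent of $\F_{n_1+1}$. Lemma \ref{lem-cov} gives $|\Gamma|_s\leq c$. Using (\ref{Tbound}) and (\ref{select}),
\begin{equation}\label{insample}
\big|n^{-1}Q_{\widehat\alpha}1_{\Omega_0}\big|_p\leq cw^2+c\,(\log n)^{1/s}/n .
\end{equation}

\medskip\noindent\textbf{Third step: the second ridge step.} Write $S=\widehat\rho_{I_1}(\widehat\alpha)$, $A=C_{I_2}+\widehat\mu\Id$ and $S'=SC_{I_2}A^{-1}$. Then
\[
(S'-\rho)A^{1/2}=(S-\rho)C_{I_2}A^{-1/2}-\widehat\mu\,\rho A^{-1/2}.
\]
The first term has squared Hilbert--Schmidt norm at most $\|(S-\rho)C_{I_2}^{1/2}\|_2^2=Q_{\widehat\alpha}/n$. By Lemma \ref{lem-eig}, the event $\Omega_1=\Omega_0\cap\{\overline\alpha/c_1\leq\widehat\mu\leq c_1\overline\alpha\}$ has a negligible complement. Put $\overline g=g_{I_2,\overline\alpha}$. On $\Omega_1$ we have $C_{\overline\alpha}\preceq c_1\overline gA$, and therefore
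\[
\|(S'-\rho)C^{1/2}\|_2^2\leq c\,\overline g\,Q_{\widehat\alpha}/n+c\,\overline g^{\,2}\,\Bn(\overline\alpha).
\]
All the moments of $\overline g$ are bounded by Proposition \ref{prop-g}, and $\Bn(\overline\alpha)\leq\Bn(\alpha)$. By H\"older's inequality and (\ref{insample}), the expectation of the right side over $\Omega_1$ is at most $cw^2+c(\log n)^{1/s}/n$.

Since $\|S'\|_\infty\leq\Xi$, replacing $S'$ by $\check\rho_n=\cut(S')$ adds at most $cn^{-3}$. Outside $\Omega_1$ we have $\|(\check\rho_n-\rho)C^{1/2}\|_2^2\leq cn^4$, which contributes a negligible amount. As $2n_1+L+1\leq n+1-L$, Lemma \ref{lem-dec} applies and proves the oracle inequality.

Finally, if $\log(1/\lambda_k)=O(k)$, the bound $b(m)\geq\tau(1)\lambda_m^2$ gives $m^*\geq c\log n$. The last claim follows from (\ref{oracle}).\eop

\section{Appendix}

\subsection{Concentration inequalities}

Assumptions $\mathbf H_1$ and $\mathbf H_2(s)$ are in force in this subsection. The first lemma takes the place of left-regularity. It rests on the following observation: applying $\rho^j$ is no worse than multiplying the ridge parameter by $(Ma^j)^{-2}$.

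\begin{lemma}\label{lem-cov}
Let $\alpha$ be $(\kappa,\gamma)$-admissible, $u\geq1$ and $x=u\alpha$. Let $J$ be an interval of $\ell$ integers. Then
\[
\Big|C_x^{-1/2}\Big(\frac1\ell\sum_{t\in J}X_t\otimes X_t-C\Big)C_x^{-1/2}\Big|_s\leq c_0\,\kappa\,u^{-\gamma}\Big(\frac n\ell\Big)^{1/q},
\]
where $c_0$ depends only on $s,\xi,M,a,\gamma$. The same bound holds for $\ell^{-1}\sum_{t\in J}Y_t\otimes Y_t-C^Y$.
\end{lemma}

\pf{Proof} Let $y=x/(Ma^j)^2$. Since $\rho^jC\rho^{*j}\preceq C$, we have $\rho^jC_y\rho^{*j}\preceq C_x$. In other words $\|C_x^{-1/2}\rho^jC_y^{1/2}\|_\infty\leq1$. Put $A_j=C_x^{-1/2}\rho^j$ and $\psi_j=|A_j\eps_0|_{2s}$. By (\ref{mom}) and admissibility,
\[
\psi_j^2\leq\xi N(y)\leq\xi M^2N(u\alpha a^{-2j})\leq\xi M^2\kappa\,n^{1/q}u^{-\gamma}a^{2j\gamma}.
\]
Hence $(\sum_j\psi_j)^2\leq\xi M^2(1-a^\gamma)^{-2}\kappa\,n^{1/q}u^{-\gamma}$.

The operator in the statement equals $\ell^{-1}\sum_{i,j\geq0}\sum_{t\in J}\Delta_t^{ij}$, where
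\[
\Delta_t^{ij}=A_i\eps_{t-i}\otimes A_j\eps_{t-j}-\E(A_i\eps_{t-i}\otimes A_j\eps_{t-j}).
\]
For fixed $(i,j)$ these are $\mathcal S_2$-valued martingale differences for the filtration $(\F_{t-\min(i,j)})_t$, and $|\Delta_t^{ij}|_s\leq2\psi_i\psi_j$. By (\ref{burk}), the $L^s$ norm of the whole sum is at most $2c_s\ell^{-1/q}(\sum_j\psi_j)^2$. For $Y_t$, restrict the sums to $i,j<L$.\eop

\begin{remark}
For independent Gaussian data and $\ell=n$, a direct computation shows that the $L^2$ norm of this operator is of order $N(x)/\sqrt n$. This exceeds the order $\sqrt{m/n}$, with $m\asymp N(x)$, stated for the Hilbert--Schmidt norm in the appendix of \cite{MR}. That statement is not used here.
\end{remark}

Lemma \ref{lem-cov} gives only polynomial tails. A lower bound on $C_I$, however, holds with exponentially high probability, because unfavourable blocks of data can be discarded in the proof. This is the majority argument of median-of-means methods (see e.g.\ \cite{HS}).

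\begin{lemma}\label{lem-block}
Let $\alpha,u,x$ be as in Lemma \ref{lem-cov}, let $|I|\geq n/4$, and let $\ell$ be an integer with $L\leq\ell\leq n/16$. On $\Omega_0$, and outside an event of probability at most $\exp(-n/(128\ell))$, there is a self-adjoint operator $R$ such that
\[
\|R\|_2\leq4c_0\kappa u^{-\gamma}(n/\ell)^{1/q},\qquad C\preceq64\,C_I+C_x^{1/2}RC_x^{1/2}+65n^{-2}\Id .
\]
\end{lemma}

\pf{Proof} The interval $I$ contains $k=\lfloor n/(8\ell)\rfloor\geq n/(16\ell)$ intervals $J_1,\dots,J_k$ of length $\ell$, separated by gaps of length $\ell$. The operators
\[
R_i=C_x^{-1/2}\Big(C^Y-\frac1\ell\sum_{t\in J_i}Y_t\otimes Y_t\Big)C_x^{-1/2}
\]
are independent. By Lemma \ref{lem-cov} and Markov's inequality, each satisfies the stated norm bound with probability at least $3/4$. By Hoeffding's inequality, at least $k/2$ of them do, outside an event of probability at most $e^{-k/8}$. Let $R$ be the average of those that do. The corresponding blocks contain at least $n/32$ indices, so
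\[
C^Y-C_x^{1/2}RC_x^{1/2}\preceq32\,C_I^Y .
\]
Conclude with (\ref{XY}) and $C\preceq C^Y+n^{-2}\Id$.\eop

At the critical dimension $N(\alpha)\asymp n^{1/q}$, only a bounded number of blocks can be afforded. Lemma \ref{lem-block} is therefore applied at all the coarser scales $u\alpha$, where more blocks are available. This is what avoids a logarithmic loss.

\begin{proposition}\label{prop-g}
Let $|I|\geq n/4$. If $\alpha$ is $(\kappa,\gamma)$-admissible, then $|g_{I,\alpha}|_p\leq c$ for each $p<\infty$, where $c$ also depends on $p$. If $\alpha$ is $\delta$-subcritical, the same holds and the event $\{g_{I,\alpha}>128\}$ is negligible.
\end{proposition}

\pf{Proof} If the operator $R$ of Lemma \ref{lem-block} satisfies $\|R\|_2\leq1/2$, then $C\preceq128\,C_I+(u\alpha+130n^{-2})\Id$. For $n\geq130$ this implies
\begin{equation}\label{gu}
g\leq\max(128,u+2).
\end{equation}

For the first claim, we may assume that $\kappa\geq1$ and $\gamma q\leq1/2$. Let $u_0\geq126$ be a large constant. For $u_0\leq u\leq n\lambda_1$, choose
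\[
\ell=\big\lceil(8c_0\kappa u^{-\gamma})^q\,n\big\rceil .
\]
Then $L\leq c\sqrt n\leq\ell\leq n/16$, and the bound on $\|R\|_2$ is at most $1/2$. By (\ref{gu}),
\[
\Pb(\Omega_0\cap\{g>u+2\})\leq\exp(-c\,u^{\gamma q}).
\]
Since $g\leq1+n\lambda_1$ surely, this bound remains true for $u>n\lambda_1$, and $\E(g^p1_{\Omega_0^c})$ is negligible. Integrating over $u$ proves the claim.

If $\alpha$ is $\delta$-subcritical, it is admissible with $\kappa=cn^{-\delta/2}$ by Lemma \ref{lem-series} (i). Take $u=1$ and $\ell=\lceil n^{1-\delta/4}\rceil$. Then $\|R\|_2\leq cn^{-\delta/4}\leq1/2$ outside a negligible event, and (\ref{gu}) concludes.\eop

\begin{lemma}\label{lem-eig}
Under $\mathbf H_3$ and $\mathbf H_4$, there is a constant $c_1\geq1$ such that $\overline\alpha/c_1\leq\widehat\mu\leq c_1\overline\alpha$ outside a negligible event.
\end{lemma}

\pf{Proof} \emph{Upper bound.} Since $\overline\alpha$ is admissible, there is a constant $u\geq1$ such that $x=u\overline\alpha$ satisfies $N(x)\leq\overline m/16$. Let $\Pi$ be the projection onto the closed span of the $e_k$ with $\lambda_k\leq x$. Its kernel has dimension at most $2N(x)$, and $\tr(\Pi C)\leq2xN(x)$. Set
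\[
v_t=\min\Big(1,\frac{\|\Pi Y_t\|^2}{nx}\Big),\qquad v=\sum_{t\in I_2}v_t ,
\]
so that $\E v\leq2N(x)\leq\overline m/8$. Within each residue class modulo $L$, the $v_t$ are independent. Apply H\"older's inequality across the $L$ classes, and use $e^y\leq1+2y$ on $[0,1]$. This gives $\E e^{v/L}\leq\exp(2\E v/L)$. Hence $\Pb(v\geq\overline m/2)\leq\exp(-\overline m/(4L))$, which is negligible.

Let $E$ be the space of vectors in the range of $\Pi$ that are orthogonal to every $Y_t$, $t\in I_2$, with $v_t=1$. Its codimension is at most $2N(x)+\#\{t\in I_2:v_t=1\}$. The compression of $C_{I_2}^Y$ to $E$ has trace at most $x\sum_{t\in I_2:\,v_t<1}v_t$. By the min-max principle, $C_{I_2}^Y$ has at most $2N(x)+v$ eigenvalues larger than $x$. This number is less than $\overline m$ when $v<\overline m/2$. On $\Omega_0$, (\ref{XY}) then gives $\widehat\mu\leq2x+2n^{-2}\leq c\overline\alpha$.

\emph{Lower bound.} If $\lambda_{\overline m}\leq1/n$, or if the second alternative of $\mathbf H_4$ holds, then $\overline\alpha\leq c/n\leq c\widehat\mu$. So assume that $\overline\alpha=\lambda_{\overline m}$ and $\lambda_{2\overline m}\geq d\,\overline\alpha$. Apply Lemma \ref{lem-block} with $I=I_2$, $\alpha=\overline\alpha$, $u=1$ and $\ell=\lceil n^{3/4}\rceil$. Outside a negligible event, $\|R\|_2^2\leq c\sqrt{\overline m}$. Thus $R$ has at most $16d^{-2}c\sqrt{\overline m}\leq\overline m$ eigenvalues larger than $d/4$.

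Consider the vectors $y\in\mathrm{span}(e_1,\dots,e_{2\overline m})$ such that $C_{\overline\alpha}^{1/2}y$ is orthogonal to the corresponding eigenvectors of $R$. They form a space of dimension at least $\overline m$. On this space $\langle Cy,y\rangle\geq\frac d2\langle C_{\overline\alpha}y,y\rangle$, so
\[
64\langle C_{I_2}y,y\rangle\geq\frac d4\langle C_{\overline\alpha}y,y\rangle-\frac{65}{n^2}\|y\|^2\geq\frac d8\,\overline\alpha\,\|y\|^2 .
\]
The min-max principle gives $\widehat\mu\geq d\,\overline\alpha/512$.\eop

\subsection{Series evaluation}

\begin{lemma}\label{lem-series}
\begin{enumerate}
\item[(i)] A $\delta$-subcritical value is $(cn^{-\delta/2},\delta/2)$-admissible.
\item[(ii)] Under $\mathbf H_3$, $N(\lambda_m)\leq(1+K/\eta)m$.
\item[(iii)] Under $\mathbf H_3$ and $\mathbf H_4$, the value $\overline\alpha$ is $(\kappa,\gamma)$-admissible, with $\kappa$ and $\gamma$ independent of $n$.
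\item[(iv)] If $\rho\in\mathbf S(\tau)$, then $\Bn(\lambda_m)\leq2b(m)$ and $\Bn(1/n)\leq2\lambda_1\tau(1)/n$.
\end{enumerate}
\end{lemma}

\pf{Proof} (i) Both $N(u\alpha)\leq n^{1/q-\delta}$ and $N(u\alpha)\leq n\tr C/u$ hold. Take their geometric mean with weights $1-\delta/2$ and $\delta/2$.

(ii) Condition $\mathbf H_3$ gives $\sum_{k>m}\lambda_k\leq Km\lambda_m/\eta$. Each of the first $m$ terms of $N(\lambda_m)$ is at most one.

(iii) If $\lambda_k\leq Kk^{-q}$, then $N(x)\leq\int_0^\infty\min(1,Ky^{-q}/x)\,dy=cx^{-1/q}$. Hence $N(u\overline\alpha)\leq N(u/n)\leq cn^{1/q}u^{-1/q}$.

Suppose now that $\lambda_{2k}\geq d\lambda_k$ for all $k$. Put $\chi=\log_2(1/d)$, $\gamma=\min(1,1/(2\chi))$ and $m=\overline m$. For $k\leq m$ we have $\lambda_k\leq d^{-1}(m/k)^\chi\lambda_m$. Using $y/(y+1)\leq y^\gamma$,
\[
N(u\overline\alpha)\leq N(u\lambda_m)\leq\frac{u^{-\gamma}}{d}\sum_{k\leq m}\sqrt{\frac mk}+\frac{Km}{\eta u}\leq cmu^{-\gamma}\leq cn^{1/q}u^{-\gamma}.
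\]

(iv) Split the sum defining $\Bn(\lambda_m)$ at $m$ and use (\ref{Stau}). For the second bound, $\Bn(\alpha)\leq\alpha\|\rho\|_2^2$, and (\ref{Stau}) with $j=1$ gives $\|\rho\|_2^2\leq2\lambda_1\tau(1)$.\eop

\end{document}
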